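# Exact conic reformulations of regular compact quadratically constrained sets in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract** Exact reformulations of quadratically constrained problems, and of robust constraints that are quadratic in the uncertainty, rest on a conic description of the lifted convex hull of a set $\mathcal F$. We decide when such a description exists for every compact $\mathcal F\subseteq\mathbb R^n$, $n\ge3$, given by quadratic inequalities whose active gradients are linearly independent at each feasible point. We allow any finite number of auxiliary variables and of semidefinite, copositive and completely positive constraints, the latter two over the nonnegative orthant. A description exists if and only if, wherever a curved constraint meets another constraint in $\mathcal F$, no third constraint is active, both are locally convex, and some nontrivial linear combination of the two is a product of affine functions. For connected $\mathcal F$, semidefinite constraints suffice if and only if, in addition, at most three constraints are active at any feasible point. For generic data in this setting, either the Shor relaxation is exact or no such description exists.

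**Keywords** Quadratic optimization · Robust optimization · Copositivity · Spectrahedral shadows · Shor relaxation

## 1 Introduction and outline

This paper asks for which feasible sets a quadratic optimization problem has an exact conic reformulation. We first recall the two forms in which the question arises and the answers known so far.

### 1.1 Lifted convex hulls

The feasible set of a quadratically constrained quadratic problem (QCQP) has the form

$$\mathcal F=\{x\in\mathbb R^n: q_i(x):=x^TA_ix+a_i^Tx-b_i\le0,\ i\in[1:m]\}.\tag{1}$$

Minimizing a quadratic function over $\mathcal F$ amounts to minimizing an affine function over

$$\mathcal G(\mathcal F):=\operatorname{clconv}\{(x,xx^T):x\in\mathcal F\}.$$

A conic description of $\mathcal G(\mathcal F)$ therefore reformulates the problem for all objectives at once. The simplest candidate is the Shor relaxation, which linearizes the constraints in (1) and requires $X\succeq xx^T$.

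### 1.2 Robust quadratic constraints

Dually, one wants to describe the cone of all $(Q,c,\omega)$ with

$$x^TQx+c^Tx+\omega\ge0\quad\text{for all }x\in\mathcal F.\tag{2}$$

Bomze and Gabl (2021) explain how descriptions of $\mathcal G(\mathcal F)$ yield finite counterparts of (2), and they use these for quadratic decision rules in adjustable robust optimization. They identify the description of $\mathcal G(\mathcal F)$ as the main difficulty. They also show that a counterpart may lose boundary points of the cone (2). Our negative results allow for such a loss.

### 1.3 Known descriptions and obstructions

Completely positive descriptions exist for polytopes (Burer 2009), and semidefinite ones for polytopes of dimension at most three (Anstreicher and Burer 2010). Semidefinite descriptions are also known for a ball with one cut (Sturm and Zhang 2003), with two parallel cuts (Ye and Zhang 2003; Burer and Anstreicher 2013) or with non-intersecting cuts (Burer and Yang 2015), and for the intersection of two balls (Kelly et al. 2023).

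Non-intersecting hollows can be added to a set with a known description (Yang et al. 2018; Joyce and Yang 2024). Related conditions make the Shor relaxation exact (Bomze and Gabl 2021; Argue et al. 2023). For recent work on intersecting constraints, see Burer and Anstreicher (2026) and, in the plane, Zhang et al. (2026). General bounded QCQPs can be represented with set-completely positive cones over non-polyhedral ground cones (Burer and Dong 2012). We do not admit those cones here.

On the negative side, Scheiderer (2018) found the first convex semialgebraic sets without semidefinite descriptions. Bodirsky et al. (2022) showed that the copositive cone of order five is such a set, and Nishijima (2026) extended this to symmetric ground cones of rank at least five. These statements concern semidefinite descriptions only.

### Contribution

Throughout, $\mathcal F$ is compact, $n\ge3$, and the active gradients are linearly independent at every feasible point.

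- In Sect. 3 we state a necessary and sufficient condition for a copositive description to exist (Theorem 1), and its semidefinite version for connected sets (Theorem 2). The number of constraints is arbitrary and convexity is not assumed. For generic data, no such description can succeed where the Shor relaxation fails (Corollary 3).
- In Sect. 4 we show that a copositive description forces a sum-of-squares type identity on rescaled limits of $\mathcal F$ (Theorem 4).
- In Sects. 5 and 6 we exhibit four local configurations that violate this identity: a corner, a twist, a dent and a saddle (Proposition 8).
- In Sect. 7 we show that every set without these configurations can be assembled from the cases in Sect. 1.3 and truncated cones. In this sense the known list of exact descriptions is complete.

## 2 Notation and preliminaries

For a cone $\mathcal K$, let $\mathcal{CPP}(\mathcal K):=\operatorname{conv}\{ww^T:w\in\mathcal K\}$, and let $\mathcal{COP}(\mathcal K)$ be its dual cone. Put $\hat{\mathcal F}:=\operatorname{cone}(\mathcal F\times\{1\})$. For compact $\mathcal F$, the set $\mathcal G(\mathcal F)$ is a base of $\mathcal{CPP}(\hat{\mathcal F})$, and $\mathcal{COP}(\hat{\mathcal F})$ is the cone defined by (2).

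A *basic cone* is a finite product of cones $\mathcal S^N_+$, $\mathcal{CPP}(\mathbb R^N_+)$ and $\mathcal{COP}(\mathbb R^N_+)$ of arbitrary orders. Its dual is again basic. A *shadow* is a set $\pi(\mathcal C\cap\mathcal L)$, where $\mathcal C$ is basic, $\mathcal L$ is an affine subspace and $\pi$ is linear.

We call $\mathcal F$ *representable* if both $\mathcal{CPP}(\hat{\mathcal F})$ and $\mathcal{COP}(\hat{\mathcal F})$ are shadows. Then $\mathcal G(\mathcal F)$ is a shadow too. We call $\mathcal F$ *weakly representable* if at least one of $\mathcal G(\mathcal F)$ and $\mathcal{COP}(\hat{\mathcal F})$ is the closure of a shadow. In that case, homogenizing the equations of $\mathcal L$ with a nonnegative variable gives

$$\mathcal{CPP}(\hat{\mathcal F})\ \text{ or }\ \mathcal{COP}(\hat{\mathcal F})\ \text{ equals }\ \operatorname{cl}\pi(\mathcal C\cap\mathcal L)\ \text{ with }\mathcal L\text{ linear}.\tag{3}$$

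The prefix "SDP-" means that only factors $\mathcal S^N_+$ are used.

The set (1) is *regular* if the gradients of the active constraints are linearly independent at each of its points. A quadratic function is *flat* if it is a product of two real affine functions, one of which may be constant. Otherwise it is *curved*. At a zero of $q_i$ with $\nabla q_i\neq0$, the *curvature form* of $q_i$ is the restriction of $A_i$ to $T_i:=\nabla q_i^\perp$. We use three elementary facts.

**(Q1)** The inertia of the curvature form is that of the homogenization $\hat q_i$ with one positive and one negative eigenvalue removed. Hence it does not depend on the point, and the form vanishes exactly when $q_i$ is flat. If the form is positive semidefinite, then $\{q_i\le0\}$ is convex near the point.

**(Q2)** Let $q$ be quadratic on an affine space of dimension at least two. Suppose that $\{q=0\}$ has a nonempty, compact, relatively open subset on which $\nabla q\ne0$. Then $q$ is strictly convex or strictly concave, and the subset is the whole ellipsoid $\{q=0\}$.

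**(Q3)** In a regular set, the slacks of the active constraints are part of a local coordinate system. So every subset of an active set is the active set of nearby feasible points.

For a real closed field $R\supseteq\mathbb R$, we write $\mathcal F(R)$ for the set defined over $R$ by the formula that defines $\mathcal F$. By *transfer* we mean Tarski's principle that first-order statements with real coefficients hold over $R$ if they hold over $\mathbb R$ (Bochnak et al. 1998, Chap. 5).

## 3 The classification

**Condition 1** At every point of $\mathcal F$ where a curved constraint is active together with another constraint:

- (a) exactly two constraints $q_i,q_j$ are active;
- (b) both curvature forms are positive semidefinite;
- (c) some nontrivial linear combination of $q_i$ and $q_j$ is flat.

**Theorem 1** *Let $n\ge3$, and let the set $\mathcal F$ in (1) be nonempty, compact and regular. The following are equivalent.*

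1. *$\mathcal F$ is representable.*
2. *$\mathcal F$ is weakly representable.*
3. *Condition 1 holds.*

**Theorem 2** *Let $\mathcal F$ be as in Theorem 1. If Condition 1 holds and at most three constraints are active at each feasible point, then $\mathcal F$ is SDP-representable. If $\mathcal F$ is connected or $n=3$, these two properties are necessary even for weak SDP-representability.*

**Corollary 3** *Let $\mathcal F$ be as in Theorem 1, and suppose that no nontrivial linear combination of two distinct constraints is flat. The following are equivalent.*

1. *$\mathcal F$ is weakly representable.*
2. *No two constraints are active at the same feasible point.*
3. *The feasible set of the Shor relaxation is $\mathcal G(\mathcal F)$.*

Regularity is generic by Sard's theorem. The additional hypothesis of the corollary is generic as well, because flat functions have codimension $\binom n2\ge3$ among quadratic functions. The proofs are completed in Sect. 7.

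**Example 1** Take two balls in $\mathbb R^3$ whose spheres cross transversally. Their intersection satisfies Condition 1, in agreement with Kelly et al. (2023). Reversing one of the two inequalities violates (b). So a ball with an overlapping ball removed is not weakly representable, although its boundary consists of two spherical caps.

**Example 2** For $\gamma>-1$, consider

$$\{x\in\mathbb R^3:x_1^2+x_2^2\le1+\gamma x_3^2,\ -1\le x_3\le1\}.$$

This set is SDP-representable for $\gamma\le0$. For every $\gamma>0$ the first curvature form is indefinite, and the set is not weakly representable, although the two cuts are parallel.

**Example 3** Let $n\ge3$. If the boundaries of two solid ellipsoids meet, and do so transversally, then their intersection is representable exactly when (c) holds. A ball with two cuts that cross in its interior violates (a). So does the product of a ball of dimension at least two with a simplex of dimension at least two. Products of this kind underlie the second-order cone instances of Bomze and Gabl (2021, Sect. 7).

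These statements concern descriptions that do not depend on the objective. They are compatible with the polynomial-time algorithm of Bienstock (2016) for a fixed number of constraints.

## 4 A consequence of representability

We follow Bodirsky et al. (2022) in using Hahn series with scaled variables. Translating by an infinitesimal amount at a generic point goes back to Scheiderer (2018). To handle copositive constraints we use an approximate version of the fact that a copositive matrix with a positive zero is positive semidefinite (Diananda 1962).

Fix a real closed field $K\supset\mathbb R$ containing an element $\varepsilon>0$ that is smaller than every positive real. Let $\omega_0,\dots,\omega_k$ be positive reals, linearly independent over $\mathbb Q$. For $\gamma\in\mathbb Q^{k+1}$, give the monomial $s^{\gamma_0}t_1^{\gamma_1}\cdots t_k^{\gamma_k}$ the *order* $\sum_j\gamma_j\omega_j$.

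Let $R$ be the Hahn field of formal $K$-linear combinations of these monomials whose orders form a well-ordered set. It is real closed. The order and sign of an element are those of its lowest term. An element is *finite* if its order is nonnegative and *infinitesimal* if its order is positive. We write $[a]\in K$ for the constant coefficient of $a$. On finite elements this is an order-preserving ring homomorphism.

Fix a monomial $\tau$ of order greater than $\omega_0$. For $\xi\in K$ and $\lambda\in K^k_{++}$, define $\theta=\theta_{\xi,\lambda}$ by the substitution

$$s\mapsto s+\xi\tau,\qquad t_j\mapsto\lambda_jt_j,$$

where powers of $1+\xi\tau/s$ are expanded by the binomial series. This embedding of $R$ multiplies each lowest term by a monomial in $\lambda$. It is onto because Hahn fields have no proper immediate extensions. Thus $\theta$ is an automorphism that fixes $K$ and preserves orders, signs and the constant coefficients of finite elements.

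A *Puiseux polynomial* is a finite $K$-linear combination of terms $\xi^i\lambda^\alpha$ with $i\in\mathbb Z_+$ and $\alpha\in\mathbb Q^k$. Since supports are well-ordered, only finitely many terms contribute to a coefficient of a product. Hence

$$(\xi,\lambda)\mapsto[c\,\theta(w)]\ \text{ is a Puiseux polynomial for all }c,w\in R.\tag{4}$$

A *slice* of $\mathcal F$ is a set $\mathcal F'=\mathcal F\cap\{q=0\}$, where the real quadratic function $q$ is nonnegative on $\mathcal F$. Intersecting with an affine subspace, with or without making a constraint active, produces a slice.

**Theorem 4** *Let $\mathcal F$ be compact and weakly representable, let $\mathcal F'$ be a slice, and let $v\in\mathcal F'(R)$. Let $f$ be a quadratic polynomial over $R$ whose negative values on $\mathcal F'(R)$ are all infinitesimal. Suppose that $f(\theta v)$ is finite for all $\xi,\lambda$. Then $g(\xi,\lambda):=[f(\theta v)]$ has the form*

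$$g=\sum_l\sigma_l^2+\eta,\tag{5}$$

*with finitely many Puiseux polynomials $\sigma_l$ and $\eta$, where $\eta$ is nonnegative and independent of $\xi$. One can take $\eta=0$ if $g$ has a zero in $K\times K^k_{++}$, or if $\mathcal F$ is weakly SDP-representable.*

*Proof* **Step 1: passing to $\mathcal F$.** By transfer, $f$ attains its minimum on $\mathcal F'(R)$. After adding an infinitesimal constant, it is positive there. By compactness and transfer, $f+\Omega q\ge0$ on $\mathcal F(R)$ for some $\Omega\in R$. Neither change affects $g$, so we may assume $f\ge0$ on $\mathcal F(R)$.

**Step 2: approximate factorization.** Suppose that the first alternative in (3) holds, and let $V=(v,1)(v,1)^T$. By transfer, there is $A\in(\mathcal C\cap\mathcal L)(R)$ such that $\|f\|\,\|V-\pi A\|$ is infinitesimal.

Fix a real $E\in\operatorname{int}\mathcal C^*$. Over $\mathbb R$ we have $(\mathcal C\cap\mathcal L)^*=\operatorname{cl}(\mathcal C^*+\mathcal L^\perp)$. Adding a positive multiple of $E$ to a point of this cone gives a point of $\mathcal C^*+\mathcal L^\perp$. Choose $\delta>0$ in $R$ with $\delta\langle A,E\rangle$ infinitesimal. By transfer, there is $B\in\mathcal C^*(R)$ with $\pi^*f+\delta E-B\in\mathcal L^\perp(R)$. Since $\theta A\in(\mathcal C\cap\mathcal L)(R)$ and $\theta$ preserves orders,

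$$f(\theta v)-\langle\theta A,B\rangle\ \text{ is infinitesimal for every }\theta.\tag{6}$$

In the second alternative of (3), exchange the roles of $f$ and $V$, use $\theta^{-1}$ in place of $\theta$, and apply $\theta$ to the result. This again gives (6), with $A$ and $B$ in mutually dual basic cones.

Decompose all semidefinite and completely positive blocks of $A$ and $B$ into rank-one matrices. This writes $\langle\theta A,B\rangle$ as a finite sum of nonnegative terms, each of which must be finite. Semidefinite blocks contribute squares $(c^T\theta w)^2$, which are covered by (4). Every other term has the same constant coefficient as a finite expression

$$(\theta^{\pm1}w)^TC\,(\theta^{\pm1}w),\qquad w\ge0,\quad C\text{ copositive over }R.$$

It remains to treat one such expression.

**Step 3: a copositive term.** Delete the zero entries of $w$. Put

$$D:=\operatorname{Diag}(w)\,C\operatorname{Diag}(w),\qquad u:=\operatorname{Diag}(w)^{-1}\theta^{\pm1}w.$$

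The expression is $u^TDu$. The vector $u$ is finite, and the entries of $[u]$ are monomials in $\lambda$. For $\theta=\mathrm{id}$ we get the all-ones vector $e$, so $\beta:=e^TDe$ is finite. If $\|z\|\le1$, copositivity at $e\pm z$ gives $z^TDz\ge-\beta$. Thus every eigenvalue of $D$ that is not finite is positive.

Split the spectral decomposition as $D=D_\infty+D_0$, where $D_0$ collects the finite eigenvalues. Let $P$ be the orthogonal projector onto $\ker D_\infty$. Then $u^TD_\infty u$ is finite, and it is a sum of squares of terms $c^T\theta^{\pm1}w$ with fixed $c$. Its constant coefficient is therefore a sum of squares of Puiseux polynomials, by (4) and the identity $[c^T\theta^{-1}w]=[\theta(c)^Tw]$. Finiteness also forces $u-Pu$ to be infinitesimal. Hence $[u]$ lies in the range $\mathcal W$ of $[P]$.

If $z\in\mathcal W$ has positive entries, then so does $Pz$. Consequently

$$z^T[D_0]z=[(Pz)^TD(Pz)]\ge0.$$

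So $[u]^T[D_0][u]$ is a nonnegative Puiseux polynomial in $\lambda$ alone, and summing all terms proves (5).

If $g$ has a zero, each form $[D_0]$ vanishes at a positive vector of its space $\mathcal W$. This vector is a local minimizer on $\mathcal W$, so $[D_0]$ is positive semidefinite on $\mathcal W$, and $[u]^T[D_0][u]$ is a sum of squares. In the SDP case Step 3 does not occur. □

If $g$ is an ordinary polynomial, no negative exponents occur in (5). Indeed, $\sigma_l^2\le g$ and $0\le\eta\le g$, and we can let each $\lambda_j$ tend to zero.

## 5 Four models

We now write $\lambda=(y,z)$ and consider the following parametrized sets in $K^3$, with $\xi\in K$ and $y,z\ge0$.

| Model | Parametrization $\phi$ | Constraints |
|---|---|---|
| corner | $(y,\ y^2,\ z)$ | $X_2=X_1^2,\ X_1\ge0,\ X_3\ge0$ |
| twist | $(\xi,\ \xi^2,\ z-\xi^3)$ | $X_2=X_1^2,\ X_3+X_1X_2\ge0$ |
| dent | $(\xi,\ \xi^2-y,\ z)$ | $X_2\le X_1^2,\ X_3\ge0$ |
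| saddle | $(\xi,\ \xi z+y,\ z)$ | $X_2\ge X_1X_3,\ X_3\ge0$ |

A *witness* for a model is a strictly convex quadratic polynomial $G$ over $K$ that is nonnegative on the model and for which $g=G\circ\phi$ violates the conclusion of Theorem 4. That is, either (5) is impossible, or $g$ has a zero with $y,z>0$ and is not a sum of squares of Puiseux polynomials.

An element of $K$ is *bounded* if its absolute value is below some real number. Its *standard part* is then the nearest real number. We need two observations.

**(A)** If a $K$-linear combination of finitely many real-valued functions has bounded values, then its standard part is a real linear combination of the same functions. To see this, pass to a basis of their real span and recover the coefficients by interpolation.

**(B)** Let $a_0(r)=r^\nu(r-1)$ with $\nu\in\{1,2\}$. The functions $a_0^{j/d}$, $0\le j<d$, on $(1,\infty)$ are linearly independent over $\mathbb R[r^{1/d}]$. Indeed, nonzero terms with different $j$ have different orders of vanishing at $r=1$.

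Below, $d$ denotes a common denominator of all exponents in (5).

**Lemma 5** *The corner and the twist have witnesses.*

*Proof* Put $(r,\nu)=(y,1)$ for the corner and $(r,\nu)=(\xi,2)$ for the twist. Let

$$a(r):=(r^\nu+\varepsilon)(r-1),\qquad g_0(r):=(4r^2-1)(r-2)^2,\qquad g:=g_0(r)+28\varepsilon^{-2}(z-a(r))^2.$$

On either model, $g_0=4(X_2-2X_1)^2+X_1^2-2X_2+4X_1-4$, and $z-a(r)$ is $X_3$ plus an affine function of $X_1,X_2$. So $g=G\circ\phi$ with $G$ strictly convex.

We have $g_0<0$ only if $|r|<\frac12$. There $g_0\ge-7$ and $a\le-\varepsilon/2$, because $r^\nu\ge0$. Hence $g\ge0$ on the model. Moreover $g$ vanishes at $r=2$, $z=a(2)>0$.

Suppose that $g=\sum_l\sigma_l^2$. Fix the unused parameter and substitute $z=a(r)$ for real $r>1$. This gives

$$g_0(r)=\sum_l\Big(\sum_{j=0}^{d-1}P_{lj}(r^{1/d})\,a(r)^{j/d}\Big)^2$$

with polynomials $P_{lj}$ over $K$. Their coefficients are bounded. Otherwise we could divide all $P_{lj}$ by the coefficient of largest absolute value and take standard parts, obtaining a relation that contradicts (B).

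We may therefore take standard parts, which replaces $a$ by $a_0$ and $P_{lj}$ by a real polynomial $\bar P_{lj}$. Expanding the squares and using (B) again gives

$$g_0(r)=\sum_l\bar P_{l0}(r^{1/d})^2+a_0(r)\,P(r^{1/d})$$

for a real polynomial $P$. This is a polynomial identity in $r^{1/d}$. At $r=0$ it states that $-4$ is a sum of squares, a contradiction. □

**Lemma 6** *The dent has a witness.*

*Proof* Let $Z:=X_2-X_3-1$, which equals $\xi^2-1-y-z$ on the model, and put

$$G:=(Z-1)^2+2(X_1+\varepsilon X_3)^2+48\varepsilon^4X_3^2-3.$$

Then $G$ is strictly convex, and

$$g=Z^2+2(y+z)+4\varepsilon\xi z+(2\varepsilon^2+48\varepsilon^4)z^2.\tag{7}$$

At a point of the model with $G<0$ we would have $\varepsilon^2z<\frac14$ and $|\xi+\varepsilon z|<2$. Then $|\varepsilon\xi|<\frac12$, which makes (7) nonnegative. So $G\ge0$ on the model.

Suppose that (5) holds. Give $\xi$ weight one and $y,z$ weight two. Since $\sigma_l^2\le g$, each $\sigma_l$ has weighted degree at most two. Since $g(\xi,0,0)=(\xi^2-1)^2$, we have $\sigma_l(\xi,0,0)=c_l(\xi^2-1)$ with $c_l\in K$. Therefore

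$$\sigma_l=c_lZ+U_l(y,z)+\xi V_l(y,z),$$

where $U_l$ has total degree at most $1$, while $V_l$ has total degree at most $\frac12$ and no constant term.

For real $p,r>0$ substitute

$$y=p/\varepsilon^2,\qquad z=r/\varepsilon^2,\qquad\xi=\pm\sqrt{p+r+\varepsilon^2}\,/\varepsilon.$$

Then $Z=0$, and $\varepsilon^2g$ is bounded, with standard part $2(r\pm\sqrt{p+r})^2$. Using both signs, we see that $\varepsilon U_l$, $V_l$ and $\varepsilon^2\eta$ have bounded values. By (A), their standard parts $\bar U_l$, $\bar V_l$ and $\bar\eta\ge0$ are real Puiseux polynomials in $(p,r)$ with the same restrictions on exponents. They satisfy

$$\sum_l\big(\bar U_l\pm\sqrt{p+r}\,\bar V_l\big)^2+\bar\eta=2\big(r\pm\sqrt{p+r}\big)^2.\tag{8}$$

With the minus sign, the right-hand side vanishes on the curve $p=r(r-1)$, $r>1$. So $\bar U_l-r\bar V_l$ vanishes there. The degree bounds give

$$\bar U_l-r\bar V_l=cp+\sum_{j=0}^{d-1}P_j(r^{1/d})\,p^{j/d},$$

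where $c\in\mathbb R$ and $P_0$ has degree at most $\frac32$ in $r$. By (B), $P_j=0$ for $j\ge1$ and $P_0=-cr(r-1)$, which forces $c=0$.

Thus $\bar U_l=r\bar V_l$. Every term of $r\bar V_l$ has degree greater than one, so $\bar V_l=0$. But then the left-hand side of (8) does not depend on the sign, a contradiction. □

**Lemma 7** *The saddle has a witness.*

*Proof* Take the strictly convex polynomial

$$G:=-X_1+\varepsilon^{-1}(X_1+X_2)^2+\varepsilon(1+X_1^2+X_3^2).$$

On the model, $Z:=X_1+X_2=\xi(1+z)+y$. Hence $-\xi=(y-Z)/(1+z)\ge-|Z|$, and so $g\ge-|Z|+Z^2/\varepsilon+\varepsilon\ge0$.

Suppose that (5) holds. Substitute $\xi=-y/(1+z)$ for real $y,z>0$ and take standard parts. By (A),

$$\frac y{1+z}=\sum_l\bar\sigma_l^2+\bar\eta.$$

Here $\bar\eta\ge0$ is a real Puiseux polynomial, and each $\bar\sigma_l$ is a real linear combination of functions $y^{i+\alpha}z^\beta(1+z)^{-i}$ with $i\in\mathbb Z_+$ and $\alpha,\beta\ge0$.

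Divide by $y$ and let $y\to0$. Since $\bar\sigma_l^2\le y$ and $\bar\eta\le y$, only the coefficient of $y^{1/2}$ in $\bar\sigma_l$ and the coefficient of $y$ in $\bar\eta$ contribute. The former involves only terms with $i=0$. Hence $1/(1+z)$ is a polynomial in $z^{1/d}$, which is false. □

## 6 Necessity of Condition 1

We now find the four models inside $\mathcal F$. An affine subspace through a feasible point is *transversal* if the active gradients remain linearly independent when restricted to it.

**Proposition 8** *Let $\mathcal F$ be compact, and let the active gradients at $\bar x\in\mathcal F$ be linearly independent. In each of the following cases, $\mathcal F$ is not weakly representable.*

- *Corner: exactly $q_1,q_2,q_3$ are active, and $a^TA_1a\ne0$ for some $a\in(T_1\cap T_2)\setminus T_3$.*
- *Twist: exactly $q_1,q_2$ are active, and in some transversal three-dimensional affine subspace the curve $q_1=q_2=0$ has nonzero curvature and torsion at $\bar x$.*
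- *Dent: exactly $q_1,q_2$ are active, and $a^TA_1a<0$ for some $a\in T_1\cap T_2$.*
- *Saddle: exactly $q_1,q_2$ are active, and $A_1$ is indefinite on $T_1$.*

*Proof* **Choice of a slice.** For the twist, let $a$ be the tangent of the curve. As the curvature is nonzero, we may assume $a^TA_1a\neq0$ after relabelling.

For the saddle, the null vectors of the curvature form that lie outside its kernel span $T_1$. Choose one of them, $b$, outside $T_2$. Its $A_1$-orthogonal complement in $T_1$ is a hyperplane containing $b$, so it differs from $T_1\cap T_2$. Hence there is $a\in T_1\cap T_2$ with $a^TA_1b\ne0$.

In each case, restrict to a transversal three-dimensional affine subspace containing the direction $a$. For the twist take the given one, and for the saddle let it also contain $b$. For the corner and the twist, impose $q_1=0$ in addition. Call the resulting slice $\mathcal F'$.

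**Coordinates.** Put $p_1:=-q_1$ and $p_2:=-q_2$. For the corner put $p_0:=-q_3$. Otherwise let $p_0$ be an affine function that vanishes at $\bar x$, is not constant along $a$ and, for the saddle, is constant along $b$. Near $\bar x$, the map $(p_0,p_1,p_2)$ has a smooth semialgebraic inverse $\psi$.

Take the base point $x_0:=\bar x$ for the corner and $x_0:=\psi(s,0,0)$ otherwise. Let $\ell_j(x):=\nabla p_j(x_0)^T(x-x_0)$. These are affine coordinates over $R$, in which

$$p_1=\ell_1+\sum_{i\le j}c_{ij}\ell_i\ell_j,\qquad p_2=\ell_2+\sum_{i\le j}d_{ij}\ell_i\ell_j.\tag{9}$$

The coefficients differ by $O(s)$ from their real values at $\bar x$. Thus $[c_{00}]\ne0$ for the corner and the twist, and $[c_{00}]>0$ for the dent. For the saddle, $[c_{02}]\ne0$ and $c_{22}=O(s)$.

For the twist, replace $p_2$ in (9) by $p_2-(d_{00}/c_{00})p_1$, and change $\ell_2$ accordingly. This does not alter $p_2$ on $\mathcal F'(R)$, and it makes $d_{00}=0$. Along the curve we then have $\ell_1=-c_{00}\ell_0^2+\cdots$ and $\ell_2=c_{00}d_{01}\ell_0^3+\cdots$. Nonzero torsion therefore means $[d_{01}]\ne0$.

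**Rescaling.** Choose the data in the following table. The weights are to be perturbed slightly so that they become linearly independent over $\mathbb Q$.

| Case | $(\omega_0,\omega_1,\omega_2)$ | $\tau$ | $v$ | $X=(X_1,X_2,X_3)$ |
|---|---|---|---|---|
| corner | $(1,2,3)$ | $t_1$ | $\psi(t_1,0,t_2)$ | $(\ell_0/\tau,\ \ell_1/\tau^2,\ \ell_2/t_2)$ |
| twist | $(1,1,6)$ | $t_2^{1/3}$ | $\psi(s,0,t_2)$ | $(\ell_0/\tau,\ \ell_1/\tau^2,\ \ell_2/t_2)$ |
| dent | $(1,4,3)$ | $t_1^{1/2}$ | $\psi(s,t_1,t_2)$ | $(\ell_0/\tau,\ \ell_1/t_1,\ \ell_2/t_2)$ |
| saddle | $(2,5,2)$ | $t_1/t_2$ | $\psi(s,t_1,t_2)$ | $(\ell_0/\tau,\ \ell_1/t_1,\ \ell_2/t_2)$ |

In each case $v\in\mathcal F'(R)$. Divide $p_j$ by the same monomial as $\ell_j$ and compare orders in (9). Up to terms with infinitesimal coefficients, the results are as follows.

| Case | from $p_1$ | from $p_2$ |
|---|---|---|
| corner, dent | $X_2+[c_{00}]X_1^2$ | $X_3$ |
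| twist | $X_2+[c_{00}]X_1^2$ | $X_3+[d_{01}]X_1X_2$ |
| saddle | $X_2+[c_{02}]X_1X_3$ | $X_3$ |

For the corner, $p_0$ likewise gives $X_1$. After multiplying $X_1$ and $X_2$ by suitable nonzero reals, these are the constraints of the corresponding model. So whenever $x\in\mathcal F'(R)$ and $X(x)$ is finite, $[X(x)]$ lies in the model.

Let $G$ be a witness and put $f:=G\circ X$, extended to a quadratic polynomial on $R^n$. Let $x\in\mathcal F'(R)$. If $X(x)$ is finite, then $[f(x)]\ge0$. Otherwise $f(x)>0$ by strict convexity. So all negative values of $f$ on $\mathcal F'(R)$ are infinitesimal.

**The points $\theta v$.** The automorphism $\theta$ commutes with $\psi$, because $\psi$ is semialgebraic over $\mathbb R$. Thus $\theta v$ is obtained from $v$ by replacing $s,t_1,t_2$ with $s+\xi\tau,\ yt_1,\ zt_2$.

Since $\psi$ is Lipschitz, $\|\theta v-x_0\|$ is $O(t_2)$ for the saddle and $O(\tau)$ otherwise, with constants in $K$. In all cases $\ell_0(\theta v)=O(\tau)$. Solving (9) for its linear terms and inserting these bounds shows that $X(\theta v)$ is finite for the corner and the dent. For the twist it gives $\ell_1,\ell_2=O(\tau^2)$, and a second insertion gives $\ell_2=O(\tau^3)$. For the saddle it gives $\ell_1=O(t_2^2)$, and a second insertion gives $\ell_1=O(t_1)$.

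So $X(\theta v)$ is always finite. The known values of $p_0,p_1,p_2$ at $\theta v$ and the second table show that $[X(\theta v)]$ is the parametrization $\phi$, up to multiplying $\xi$ by a nonzero real. Theorem 4 now contradicts the choice of $G$. □

The next lemma is used in both directions of Theorem 1.

**Lemma 9** *Let $\mathcal F$ be as in Theorem 1 and satisfy Condition 1(a). Let $q_1,q_2$ be active at $\bar x\in\mathcal F$, with at least one of them curved. Suppose that a nontrivial linear combination of $q_1,q_2$ vanishes on a hyperplane $H\ni\bar x$. Then $q_1|_H$ and $q_2|_H$ are multiples of one strictly convex quadratic function. Its zero set is an ellipsoid and is a connected component of $\mathcal Z:=\mathcal F\cap\{q_1=q_2=0\}$.*

*Proof* By (a), the compact set $\mathcal Z$ is open in $\{q_1=q_2=0\}$. Write the combination as $hh'$ with affine $h,h'$ and $H=\{h=0\}$. By regularity, $h'\ne0$ on $\mathcal Z\cap H$. So $\mathcal Z\cap H$ is open and closed in $\mathcal Z$.

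The two restrictions to $H$ are multiples of one quadratic function. By regularity, its gradient does not vanish on $\mathcal Z\cap H$. Now (Q2) applies in $H$. □

**Proposition 10** *If $\mathcal F$ is as in Theorem 1 and weakly representable, then Condition 1 holds.*

*Proof* No case of Proposition 8 occurs. Suppose that a curved constraint is active at $\bar x$ together with another constraint. Since there is no saddle, (Q1) and (Q3) show that all curvature forms at $\bar x$ are semidefinite.

*Part (a).* If more than two constraints are active, (Q3) gives a point where exactly $q_1,q_2,q_3$ are active and $q_1$ is curved. The null vectors of its curvature form make up a proper subspace of $T_1$. This subspace cannot contain both $T_1\cap T_2$ and $T_1\cap T_3$. After relabelling, a generic $a\in T_1\cap T_2$ gives a corner. This proves (a) at all points.

*Part (c).* Let $q_1,q_2$ be the constraints active at $\bar x$, and fix a nonzero $a\in T:=T_1\cap T_2$. If $a^TA_1a=a^TA_2a=0$, both constraints vanish on the line $\bar x+\mathbb Ra$. By (a), the feasible part of this line is open and closed in it, which contradicts compactness. So we may assume $a^TA_1a\neq0$.

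Choose $c$ such that $a^T(A_2-cA_1)a=0$. Put $p:=q_2-cq_1$ and $H:=\bar x+\nabla p(\bar x)^\perp$. Take any $b\in\nabla p(\bar x)^\perp\setminus T$, and a transversal three-dimensional affine subspace containing the directions $a$ and $b$. In it, the curve $q_1=q_2=0$ has nonzero curvature at $\bar x$, and its osculating plane is $\bar x+\operatorname{span}\{a,b\}$.

There is no twist at nearby points, so the curve lies locally in this plane. On the plane, $p$ is a homogeneous quadratic form in $x-\bar x$. It vanishes on a curved arc, and hence on the whole plane. As $b$ varies, we obtain $p|_H=0$. Thus $p$ is flat.

*Part (b).* By Lemma 9, $q_1|_H$ and $q_2|_H$ are multiples of a strictly convex function. The multiples are nonnegative because there is no dent. A constraint with multiple zero is flat. A constraint with a positive multiple has a semidefinite curvature form that is positive on $T\setminus\{0\}$. In both cases the form is positive semidefinite. □

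## 7 Sufficiency of Condition 1

Representability is preserved by linear isomorphisms of $\hat{\mathcal F}$. It is also preserved by finite unions, since these correspond to sums of the cones $\mathcal{CPP}$ and intersections of the cones $\mathcal{COP}$. The same holds for SDP-representability. In that case it suffices to describe one of the two cones, since duals of SDP-shadows are SDP-shadows (Netzer and Plaumann 2023, Chap. 3).

A polytope $\mathcal P$ with $\hat{\mathcal P}=V\mathbb R^N_+$ is representable, because

$$\mathcal{CPP}(\hat{\mathcal P})=V\,\mathcal{CPP}(\mathbb R^N_+)V^T,\qquad\mathcal{COP}(\hat{\mathcal P})=\{Q:V^TQV\in\mathcal{COP}(\mathbb R^N_+)\}.$$

In dimension three it is SDP-representable by triangulation (Anstreicher and Burer 2010). We also need the following result, stated in homogeneous form.

**Theorem 11** (Burer and Yang 2015) *Let $\mathcal K_0$ be a second-order cone, given as one half of $\{w:w^TJw\le0\}$. Let $\mathcal K:=\{w\in\mathcal K_0:h_j^Tw\ge0,\ j\in[1:r]\}$ have nonempty interior. If no two of the forms $h_j^Tw$ vanish at the same nonzero point of $\mathcal K_0$, then*

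$$\mathcal{CPP}(\mathcal K)=\{Y\succeq0:J\bullet Y\le0,\ Yh_j\in\mathcal K,\ j\in[1:r]\}.\tag{10}$$

For $\gamma>0$ this applies to

$$\mathcal T_\gamma:=\{(u,y_1,y_2):y_1,y_2\ge0,\ \|u\|^2\le(y_1+y_2)^2+\gamma y_1y_2\}.$$

Formula (10) persists for $\gamma=0$. Indeed, a matrix in its right-hand side for $\gamma=0$ lies in the right-hand side for every $\gamma>0$. Moreover $\bigcap_{\gamma>0}\mathcal{CPP}(\mathcal T_\gamma)=\mathcal{CPP}(\mathcal T_0)$, by Carathéodory's theorem and compactness. The cone $\mathcal T_0$ is the homogenization of a cylinder or a truncated cone.

In the next two lemmas, $\mathcal F$ is as in Theorem 1 and satisfies Condition 1. Let $I$ index the constraints that are active somewhere on $\mathcal F$ and whose curvature form is not positive semidefinite. Put

$$\mathcal H_i:=\{q_i\ge0\},\qquad\mathcal F_0:=\mathcal F\cup\bigcup_{i\in I}\mathcal H_i.$$

**Lemma 12** *Each $\mathcal H_i$, $i\in I$, is a solid ellipsoid in the interior of $\mathcal F_0$. The connected components of $\mathcal F_0$ are convex, and*

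$$\mathcal{COP}(\hat{\mathcal F})=\mathcal{COP}(\hat{\mathcal F}_0)+\sum_{i\in I}\mathbb R_+(-\hat q_i).\tag{11}$$

*In particular, $\mathcal F$ is representable or SDP-representable whenever $\mathcal F_0$ is.*

*Proof* A constraint $i\in I$ is curved. By (b), it is never active together with another constraint. By (Q2), $\{q_i=0\}$ is an ellipsoid contained in $\mathcal F$, and $q_i$ is strictly concave. This gives the first claim.

Near each of its boundary points, $\mathcal F_0$ coincides with $\mathcal F$ and is convex by (Q1). A closed, connected, locally convex set is convex (Tietze 1928). This gives the second claim.

Formula (11) is the hollows principle of Yang et al. (2018), and we include the short argument. Let the quadratic function $f$ be positive on $\mathcal F$. Either $f\ge0$ on $\mathcal F_0$, or $f$ is negative somewhere in some $\mathcal H_i$. In the latter case, $-f/q_i$ attains a maximum $\mu>0$ on $\operatorname{int}\mathcal H_i$. Then $f+\mu q_i$ has a local minimum with value zero, so it is nonnegative on $\mathbb R^n$.

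In both cases $f$ belongs to the right-hand side of (11). That side is closed, being a sum of closed subcones of the pointed cone $\mathcal{COP}(\hat{\mathcal F})$. This proves (11). By duality, $\mathcal{CPP}(\hat{\mathcal F})$ is obtained from $\mathcal{CPP}(\hat{\mathcal F}_0)$ by adding the linearized constraints $i\in I$. □

**Lemma 13** *Let $q_i$ be curved with $i\notin I$, and let $\Phi$ be a connected component of $\mathcal F\cap\{q_i=0\}$. Then $\operatorname{conv}\Phi$ is an SDP-representable subset of $\mathcal F_0$. Near a point of $\Phi$ where only $q_i$ is active, it equals $\{q_i\le0\}$. Near any other point of $\Phi$, it equals the part of $\{q_i\le0\}$ on the side of the hyperplane from Lemma 9 that contains $\Phi$.*

*Proof* The inclusion follows from Lemma 12. By regularity and Lemma 9, $\Phi$ is a compact hypersurface whose boundary consists of finitely many disjoint ellipsoids $\{q_i=0\}\cap H_j$. By (Q1), $\hat q_i$ has exactly one negative eigenvalue. So $\{\hat q_i\le0\}=\mathcal K\cup-\mathcal K$ for a convex cone $\mathcal K$, and by connectedness we may assume $\hat\Phi\subseteq\operatorname{bd}\mathcal K$.

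If $\hat q_i$ is nondegenerate, then $\mathcal K$ is a second-order cone. In a spherical section of $\mathcal K$, the set $\Phi$ appears as a connected region bounded by disjoint subspheres. It is thus a sphere with disjoint caps removed. Its convex hull is the ball with the corresponding non-intersecting cuts, and Theorem 11 applies.

If $\hat q_i$ is degenerate, then $\Phi$ has nonempty boundary by (Q2). The form $\hat q_i$ is nondegenerate on the homogenized hyperplanes $H_j$, so its kernel is a line. Hence $\mathcal K=\mathcal K_0\times\mathbb R$ for a second-order cone $\mathcal K_0\subseteq\mathbb R^n$. The boundary ellipsoids correspond to graphs of linear functions over $\operatorname{bd}\mathcal K_0$.

These graphs are disjoint away from the origin, and $\operatorname{bd}\mathcal K_0\setminus\{0\}$ is connected. So the compact connected set $\Phi$ is the region between two of them. Thus

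$$\operatorname{conv}\hat\Phi=\{(w,t):w\in\mathcal K_0,\ l_1(w)\le t\le l_2(w)\},$$

where $l_2-l_1$ is positive on $\mathcal K_0\setminus\{0\}$. Use $l_2-l_1$ as the axial coordinate of $\mathcal K_0$, and put $y_1=t-l_1$ and $y_2=l_2-t$. This identifies the cone with $\mathcal T_0$.

The local statements follow from these two explicit descriptions. □

*Proof of Theorem 1* The implication 1 ⇒ 2 is immediate, and 2 ⇒ 3 is Proposition 10.

Assume Condition 1. By Lemma 12 and compactness, it suffices to cover a relative neighbourhood of each $x\in\mathcal F_0$ by finitely many representable subsets of $\mathcal F_0$.

- If $x$ is an interior point, use a small ball.
- If exactly one constraint is active and it is flat, use a small half-ball.
- If several constraints are active and all are flat, use a small polytope.
- If exactly one constraint is active and it is curved, use Lemma 13.

In the remaining case, a curved $q_i$ is active together with exactly one $q_j$. Let $H=\{h=0\}$ be the hyperplane of Lemma 9.

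If $q_j$ is flat, its curvature form vanishes, so $q_j|_H=0$. Near $x$ the constraint $q_j\le0$ is then a half-space bounded by $H$, and Lemma 13 gives the required set.

If $q_j$ is curved, then by (b) we can scale by a positive number so that $q_i|_H=q_j|_H$. Thus $q_i-q_j=hh'$ with $h'$ affine and $h'(x)\ne0$. Near $x$, the constraint $q_i\le0$ implies $q_j\le0$ on one side of $H$, and the converse holds on the other side. So the two sets from Lemma 13 cover a neighbourhood of $x$. For two balls, this is the splitting used by Kelly et al. (2023). □

*Proof of Theorem 2* All sets in the preceding cover are SDP-representable, except possibly the polytopes when $n\ge4$. These are needed only where at least two constraints are active and all of them are flat.

If fewer than $n$ constraints are active at such a point, they all vanish on a line through it. By compactness, we can move along this line to a feasible point where another constraint becomes active. By (a), that constraint is flat too. Repeating this leads to a point with $n$ active constraints. So if $n\ge4$ and at most three constraints are ever active, no polytopes are needed. This proves sufficiency.

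Conversely, let $\mathcal F$ be weakly SDP-representable. Then Condition 1 holds by Theorem 1. For $n=3$, regularity gives the bound on the number of active constraints.

Let $\mathcal F$ be connected, and suppose that the bound fails. By (Q3) and (a), there is a point with exactly four active constraints, all flat. By Lemma 12, $\mathcal F_0$ is convex. Hence, in a transversal four-dimensional affine subspace, the slice $\mathcal F'$ lies in an orthant $\{\ell_1,\dots,\ell_4\ge0\}$ and coincides with it near the vertex.

Let $\mathsf h(x)=(\sum_{j=1}^5x_j)^2-4\sum_{j=1}^5x_jx_{j+1}$, with cyclic indices, be the Horn form, which is copositive. Apply Theorem 4 with $k=4$, with $\ell_j(v)=t_j$, and with $f=\mathsf h(\ell_1/t_1,\dots,\ell_4/t_4,1)$. It follows that $\mathsf h(\lambda,1)$ is a sum of squares of Puiseux polynomials. After homogenizing, $\mathsf h(x_1^d,\dots,x_5^d)$ is a sum of squares of polynomials over $K$ for some $d\ge1$. This is false over every real closed field (Powers and Reznick 2021; Bodirsky et al. 2022, Example 3.4). □

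*Proof of Corollary 3* If $m\ge2$, the hypothesis makes every constraint curved and rules out (c). So Condition 1 is equivalent to statement 2, and this is trivially true for $m=1$ as well. Theorem 1 gives 1 ⇔ 2. The implication 3 ⇒ 1 is clear.

Assume statement 2, and let $q_i$ be active at a boundary point of $\mathcal F_0$. By (Q2), $q_i$ is strictly convex and $\{q_i=0\}\subseteq\mathcal F$. Lemma 12 gives

$$\{q_i\le0\}\subseteq\mathcal F_0\subseteq\operatorname{conv}\mathcal F\subseteq\{q_i\le0\}.$$

So $\mathcal F_0$ is a solid ellipsoid. By (10) with no cuts and the dual of (11), $\mathcal G(\mathcal F)$ is described by constraints of the Shor relaxation. The remaining constraints of that relaxation are valid for $\mathcal G(\mathcal F)$, which proves statement 3. □

## 8 Conclusion

For compact regular sets in dimension at least three, Condition 1 decides whether the lifted convex hull, or the robust constraint (2), has a finite description by semidefinite and standard copositive or completely positive constraints. When the condition holds, both descriptions are exact and no boundary points are lost. When it fails, no number of auxiliary variables helps, even if boundary points are given up. For generic data in this setting, the non-intersection assumption used to prove exactness of the Shor relaxation is thus necessary for every reformulation of this kind.

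The classification does not cover unbounded sets, quadratic equations or dependent active gradients, although Proposition 8 needs independence at only one point. We also leave open whether semidefinite constraints can suffice for a disconnected set that satisfies Condition 1 and has a point with four active constraints.
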